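\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{\LARGE A Short Regret Analysis of Channel Sensing and Access\\ with Imperfect Spectrum Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Jiang, Tan and Slevinsky studied a secondary user that learns the statistics of primary channels from imperfect sensing and can use only a limited number of channels per slot. Their main result is that the regret is bounded when all channels can be sensed, and logarithmic when only some can. This paper gives a short proof, in which Hoeffding's inequality is applied once and the rest is a continuity argument and a sorting argument. The sorting argument handles the sensing and access decisions together. Their Theorems 1--3 follow for the original rules, for any access demand, and without assuming that the channels are distinct. Their Theorem 4, on partial sensing with heterogeneous detectors, is false as stated: an example is given in which its rule has linear regret. A modified rule with the same feedback attains logarithmic regret, by the same sorting argument.
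\end{abstract}

\begin{flushleft}
\textbf{\textit{Keywords}} -- Cognitive radio; imperfect sensing; multi-armed bandit; upper confidence bound; regret.
\end{flushleft}

\section{Introduction}\label{s:intro}

In opportunistic spectrum access, a secondary user senses licensed channels and transmits on those that appear idle. If the channel statistics are unknown, the user earns less than a genie who knows them, and the accumulated difference up to Slot $t$ is the {\it regret} $R(t)$. For the multi-armed bandit problem, logarithmic regret is shown to be the right order in \cite{LR} for one play per slot and in \cite{AVW} for several. The index rule UCB1 \cite{Auer} attains this order at every finite time. Such rules are applied to perfectly sensed channels in \cite{Lai} and, with several distributed users, in \cite{Anand}. Richer observations can make the regret bounded, as shown in \cite{WKP} for two arms with side observations and in \cite{KNS} for fully observed arms that are not always available.

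Zhang, Jiang, Tan and Slevinsky \cite{ZJTS} allow sensing errors and limit the number of channels that can be accessed.\footnote{All statements about \cite{ZJTS} refer to the arXiv version of January 2012. Algorithms 1--4 and Theorems 1--3 below carry the same numbers as there.} The user then makes two decisions per slot: what to sense, and what to access. Their four theorems are treated in four separate appendices, using Sanov's theorem, Gaussian approximations, a separate UCB1 analysis for each decision, and a drift condition from \cite{KS}.

In this paper one probabilistic estimate serves for all the upper bounds. It says that, outside a set of slots of finite expected size, every sample mean lies within its confidence radius. This device is standard; see, for example, \cite{Chen,Kveton}. The simplification lies in how little is needed after it.
\begin{itemize}
\item Case I (full channel sensing): both rules of \cite{ZJTS} apply the same continuous map to a distribution close to the empirical one. One argument therefore proves Theorems 1 and 2.
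\item Case II (partial channel sensing): with homogeneous detectors, both decisions are read from one sorted list, and the $j$th largest index exceeds the $j$th largest mean. This proves Theorem 3 without separating the two decisions.
\end{itemize}
Theorem 4 of \cite{ZJTS} cannot be proved as stated, since Proposition \ref{p:linear} below refutes it. Its conclusion is proved here for a modified rule.

Sections \ref{s:full} and \ref{s:partial} state the rules and results for the two cases. Section \ref{s:comp} compares the proofs with earlier ones, and Section \ref{s:con} concludes. Appendices \ref{a:full} and \ref{a:partial} contain the complete proofs of the upper bounds. Appendix \ref{a:linear} is needed only for the counterexample.

\section{Case I: Full Channel Sensing}\label{s:full}

\subsection{Model and Regret}

There are $N$ channels. In Slot $s$, Channel $i$ is free ($S_i(s)=1$) with unknown probability $\theta_i\in(0,1]$. Write $\Theta=(\theta_1,\dots,\theta_N)$. Sensing the channel returns $X_i(s)=1$ (sensed free) or $X_i(s)=0$ (sensed busy). The reading is ``busy'' with probability $P_d^i$ if the channel is busy, and with probability $P_f^i<P_d^i$ if it is free.\footnote{The condition $P_f^i<P_d^i$ is implicit in \cite{ZJTS}. Channels with $\theta_i=0$ may also be admitted in Theorems \ref{t:1}--\ref{t:4}: set $q_i=0$ for them, and in Appendix \ref{a:full} ignore any channel that is never sensed free.} The pairs $(S_i(s),X_i(s))$ are independent over channels and slots. Define
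\begin{equation}\label{e:fg}
f_i(\theta)=1-P_d^i+(P_d^i-P_f^i)\theta,\qquad g_i(\theta)=\frac{(1-P_f^i)\theta}{f_i(\theta)}.
\end{equation}
Then Channel $i$ is sensed free with probability $p_i=f_i(\theta_i)>0$. Given that it is sensed free, it is free with probability $q_i=g_i(\theta_i)$.

In each slot the user senses $M$ channels and accesses a set $\Psi(s)$ of at most $K\le M$ channels among those sensed free. Each accessed channel that is really free yields one unit of reward. A genie who senses the set $\cA$ earns on average
\[
V(\cA)=E\Big[\max_{\mathcal K\subseteq\cA,\ |\mathcal K|\le K}\ \sum_{i\in\mathcal K}q_iX_i(s)\Big]
\]
per slot. With $\Delta=\max_{|\cA|=M}V(\cA)\le K$, the regret is\footnote{In \cite{ZJTS} the expected reward from Channel $i$ is written as $(1-P_f^i)\theta_i$ times the probability of accessing it. For this to be the expected reward, that probability must be read as conditional on $X_i(s)=1$. The result is (\ref{e:regret}).}
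\begin{equation}\label{e:regret}
R(t)=t\Delta-E\Big[\sum_{s=1}^t\sum_{i\in\Psi(s)}q_i\Big].
\end{equation}
Every rule below may break ties arbitrarily. If fewer than $K$ channels are sensed free, an instruction to access $K$ of them means that all are accessed.

\subsection{Channel Access Rules}

In Case I we have $M=N$. Let $P^{\Theta'}=(P_u^{\Theta'})_{u\in\{0,1\}^N}$ be the distribution of ${\bf X}(s)=(X_1(s),\dots,X_N(s))$ when the free probabilities are $\Theta'$. Let $L(s)$ be the empirical distribution of ${\bf X}(1),\dots,{\bf X}(s)$, and let $\|\cdot\|$ be the Euclidean norm. The two rules of \cite{ZJTS} differ only in their estimate of $\Theta$.

\begin{algorithm}[H]
\caption{Minimum-Distance Rule at Slot $s$ \cite{ZJTS}}\label{alg1}
\begin{algorithmic}[1]
\STATE After sensing, choose any $\hat\Theta$ with $\|P^{\hat\Theta}-L(s)\|\le\inf_{\Theta'\in(0,1]^N}\|P^{\Theta'}-L(s)\|+1/s$.
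\STATE Access the $K$ sensed-free channels with the largest scores $g_i(\hat\theta_i)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:1}
For every $K$, Algorithm \ref{alg1} satisfies $\sup_tR(t)<\infty$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix \ref{a:full}.
\end{IEEEproof}

\begin{algorithm}[H]
\caption{Sample-Mean Rule at Slot $s$ \cite{ZJTS}}\label{alg2}
\begin{algorithmic}[1]
\STATE After sensing, define $\hat\theta_i$ by $f_i(\hat\theta_i)=\frac1s\sum_{j=1}^sX_i(j)$ for each $i$.
\STATE Access the $K$ sensed-free channels with the largest scores $g_i(\hat\theta_i)$.
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg2} the estimate may fall outside $[0,1]$. The score of a sensed-free channel is still defined, because $f_i(\hat\theta_i)\ge1/s$.

\begin{theorem}\label{t:2}
For every $K$, Algorithm \ref{alg2} satisfies $\sup_tR(t)<\infty$.
\end{theorem}
\begin{IEEEproof}
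Given in Appendix \ref{a:full}, together with Theorem \ref{t:1}.
\end{IEEEproof}

\section{Case II: Partial Channel Sensing}\label{s:partial}

Now let $M<N$. The rules of this section use the confidence radius of UCB1,
\[
r(s,n)=\sqrt{\frac{2\ln s}{n}}.
\]
Decisions in Slot $s+1$ use the counters as they stand at the end of Slot $s$.

\subsection{Homogeneous Sensing}

Suppose that $P_d^i=P_d$ and $P_f^i=P_f$ for all $i$, and label the channels so that $\theta_1\ge\dots\ge\theta_N$. Let $T_k$ count the slots in which Channel $k$ has been sensed, and $Y_k$ those in which it has been sensed free.

\begin{algorithm}[H]
\caption{Index Rule for Homogeneous Sensing \cite{ZJTS}}\label{alg3}
\begin{algorithmic}[1]
\STATE Use the first $\lceil N/M\rceil$ slots to sense every channel, accessing sensed-free channels at random.
\FOR{each later Slot $s+1$}
\STATE Give Channel $k$ the index $\big(Y_k/T_k+r(s,T_k)+P_d-1\big)/(P_d-P_f)$.
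\STATE Sense the $M$ channels of largest index.
\STATE Among those sensed free, access the $K$ channels of largest index.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For a channel with $\theta_k<\theta_1$, put $\gamma_k=\min\{\theta_j-\theta_k: j\le M,\ \theta_j>\theta_k\}$.

\begin{theorem}\label{t:3}
For every $K\le M$, Algorithm \ref{alg3} has regret $O(\ln t)$. More precisely, for all $t\ge1$,
\begin{equation}\label{e:t3}
R(t)\le\Delta\bigg(\sum_{k:\,\theta_k<\theta_1}\frac{8\ln t}{(P_d-P_f)^2\gamma_k^2}+\frac{3N}{2}\bigg).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Given in Appendix \ref{a:partial}.
\end{IEEEproof}

\subsection{Heterogeneous Sensing}

When the detectors differ, \cite{ZJTS} nests one index rule inside another and learns from acknowledged transmissions. Take $K=1$. For each set $\cA$ of $M$ channels, let $T_\cA$ count the slots in which $\cA$ has been sensed, and let $Y_\cA$ be the reward earned in them. Let $T_{\cA,k}$ and $Y_{\cA,k}$ be the same quantities restricted to slots in which Channel $k$ was accessed.

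\begin{algorithm}[H]
\caption{Nested Index Rule \cite{ZJTS}}\label{alg4}
\begin{algorithmic}[1]
\STATE For each $\cA$ in turn, sense $\cA$ until $T_{\cA,k}=1$ for all $k\in\cA$. In each of these slots, access a sensed-free channel with $T_{\cA,k}=0$, if there is one.
\FOR{each later Slot $s+1$}
\STATE Sense the set $\cA$ with the largest outer index $Y_\cA/T_\cA+r(s,T_\cA)$.
\STATE Access the sensed-free $k\in\cA$, if any, with the largest inner index $Y_{\cA,k}/T_{\cA,k}+r(s,T_{\cA,k})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Theorem 4 of \cite{ZJTS} asserts that this rule has regret $O(\ln t)$. The argument there rests on a drift condition whose verification is omitted. The obstacle is that the inner radius grows with the global time $s$. A set that has been sensed only $O(\ln s)$ times may spend most of its visits exploring poor channels. Its outer index then stays low, and it continues to be sensed rarely even if it is optimal.

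\begin{proposition}\label{p:linear}
Let $N=1001$, $M=1000$ and $K=1$. Let $\theta_1=1$, $\theta_2=0.9$ and $0<\theta_i\le10^{-5}$ for $i\ge3$, and take any $P_f^i\in[0.2,0.3]$ and $P_d^i\in[0.7,0.8]$. Then Algorithm \ref{alg4} satisfies $\liminf_{t\to\infty}R(t)/t>0$.
\end{proposition}
\begin{IEEEproof}
Given in Appendix \ref{a:linear}.
\end{IEEEproof}

The numbers are chosen for ease of checking. The resulting slope is extremely small, and the proposition says nothing about the eight-channel simulations in \cite{ZJTS}.

The guarantee is restored by making the two decisions at once. A {\it list} is an ordered $M$-tuple of distinct channels, so there are $J=N!/(N-M)!$ lists. To {\it play} a list is to sense its channels and access the first $K$ that are sensed free. Let $v_a$ be the expected reward from playing list $a$. The genie plays a list sorted by $q_i$, so $\max_av_a=\Delta$. Let $T_a$ count the plays of $a$, and let $Y_a$ be their total reward.

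\begin{algorithm}[H]
\caption{UCB1 on Lists}\label{alg5}
\begin{algorithmic}[1]
\STATE Play every list once.
\STATE In each later Slot $s+1$, play the list with the largest index $Y_a/(KT_a)+r(s,T_a)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:4}
For every $K\le M$ and all $t\ge1$, Algorithm \ref{alg5} satisfies
\[
R(t)\le\Delta\bigg(\sum_{a:\,v_a<\Delta}\frac{8K^2\ln t}{(\Delta-v_a)^2}+\frac{3J}{2}\bigg).
\]
\end{theorem}
\begin{IEEEproof}
Given in Appendix \ref{a:partial}, together with Theorem \ref{t:3}.
\end{IEEEproof}

Like Algorithm \ref{alg4}, this rule needs only readings and acknowledgments, and does not use $P_d^i$ or $P_f^i$. Its cost is that it keeps $M!$ indexes per set in place of $M+1$. Treating whole policies as arms is a known idea \cite{CM,SAMK}.

\section{Comparison with Earlier Analyses}\label{s:comp}

In Case I, \cite{ZJTS} proves Theorem 1 with Sanov's theorem, a relative-entropy bound, and a separation constant whose positivity is stated without proof. For Theorem 2 it replaces binomial distributions by Gaussian ones, without bounding the error, and estimates double integrals separately for homogeneous and heterogeneous detectors. Here the single inequality (\ref{e:close}) covers both rules, both kinds of detector and all $K$. The closest earlier argument is the analysis of following the best available arm in \cite{KNS}, which applies Hoeffding's inequality to differences of sample means. The scores in (\ref{e:fg}) are nonlinear in the sample means, and continuity removes the need to study their differences.

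In Case II, \cite{ZJTS} splits the regret into sensing errors and access errors. It bounds each part by summing over pairs of channels and pairs of sample sizes. Ranking errors are also counted by pairs in \cite{Anand}. Later work on combinatorial bandits uses a good event like that of Lemma \ref{l:typ}, and charges each error to an undersampled arm; both ideas are borrowed here. The general analysis in \cite{Chen} additionally requires a smoothness bound for the reward, and concerns indexes truncated at 1. The analysis in \cite{Kveton} matches chosen arms with optimal ones and decomposes a product reward that does not depend on their order. Here the single inequality (\ref{e:sort}) controls both the set and its order, and no formula for the reward is needed. For $M=1$ this is the usual good-event proof for UCB1, and no simplification of that special case is claimed. The point is that the problem with two decisions needs no longer a proof.

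Nothing is lost in the constants. For distinct $\theta_i$, as assumed in \cite{ZJTS}, we have $\gamma_k=\theta_M-\theta_k$ for $k>M$ and $\gamma_k=\theta_{k-1}-\theta_k$ for $2\le k\le M$. The bound in \cite{ZJTS} contains all the logarithmic terms of (\ref{e:t3}), and one more for each nonadjacent pair among the best $M$ channels. Its additive constant is at least $\Delta(N-1)(1+\pi^2/3)$, which exceeds $3N\Delta/2$.

Nested logarithmic indexes are already known to be delicate. For the tree search rule of \cite{KS}, very long transients are exhibited in \cite{CM}, and a gap in the concentration argument is identified in \cite{SXX}. Proposition \ref{p:linear} shows a permanent failure with only two levels. It relies on the global clock in the inner index of Algorithm \ref{alg4}, so it is not a statement about the rule of \cite{KS}.

\section{Conclusion}\label{s:con}

Bounded regret under full sensing and logarithmic regret under partial sensing both follow from one application of Hoeffding's inequality. Theorems 1--3 of \cite{ZJTS} hold for the original rules, including multiple channel access and tied channels. The nested rule of their Theorem 4 can have linear regret, and indexing ordered lists gives the logarithmic order claimed for it.

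\appendices

\section{Proof of Theorems \ref{t:1} and \ref{t:2}}\label{a:full}

Hoeffding's inequality \cite{Hoeffding} states that the average of $n$ independent $[0,1]$-valued variables with common mean $m$ differs from $m$ by at least $x>0$ with probability at most $2e^{-2nx^2}$.

Consider $J$ sequences, each i.i.d.\ with values in $[0,1]$. Different sequences may be dependent. Let $m_k$ be the mean of sequence $k$, and $\bar Z_k(n)$ the average of its first $n$ terms. Call an integer $s\ge2$ {\it typical} if
\[
|\bar Z_k(n)-m_k|<r(s,n)\qquad\text{for all $k$ and all $1\le n\le s$.}
\]

\begin{lemma}\label{l:typ}
The expected number of integers $s\ge2$ that are not typical is at most $J/2$.
\end{lemma}
\begin{IEEEproof}
Each of the $Js$ conditions fails with probability at most $2s^{-4}$, and $\sum_{s\ge2}s^{-3}<1/4$.
\end{IEEEproof}

We now prove both theorems. For a distribution $Q$ on $\{0,1\}^N$, let
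\[
G_i(Q)=g_i\Big(f_i^{-1}\Big(\sum_{u:\,u_i=1}Q_u\Big)\Big).
\]
Since $p_i>0$, the function $G_i$ is continuous at $P^\Theta$, where it equals $q_i$. Hence there is $\varepsilon>0$ such that, whenever $\|Q-P^\Theta\|<\varepsilon$, every strict inequality $q_i>q_k$ implies $G_i(Q)>G_k(Q)$. Choosing channels by the scores $G_i(Q)$ then gives the same sum of $q_i$ as the genie's choice.

In Slot $s$, Algorithm \ref{alg1} uses these scores with $Q=P^{\hat\Theta}$, and Algorithm \ref{alg2} uses them with $Q=L(s)$. In both cases $\|Q-L(s)\|\le\|P^\Theta-L(s)\|+1/s$. Take as sequences the $J=2^N$ indicators of the events ${\bf X}(j)=u$, $j\ge1$. At a typical $s$,
\begin{equation}\label{e:close}
\|Q-P^\Theta\|\le2\|L(s)-P^\Theta\|+\frac1s\le2^{1+N/2}\sqrt{\frac{2\ln s}{s}}+\frac1s.
\end{equation}
The right side is below $\varepsilon$ for all $s$ beyond some deterministic $s_0\ge1$. So typical slots after $s_0$ lose nothing. Any other slot loses at most $K$, and Lemma \ref{l:typ} gives $R(t)\le K(s_0+2^{N-1})$ for all $t$. \hfill$\blacksquare$

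\section{Proof of Theorems \ref{t:3} and \ref{t:4}}\label{a:partial}

Regard the $J$ sequences of Lemma \ref{l:typ} as arms, labeled so that $m_1\ge\dots\ge m_J$, and fix $1\le\ell<J$. Sampling an arm reveals its next term, and an arm is sampled at most once per slot. Let $T_k(s)$ be the number of samples of arm $k$ after Slot $s$. Suppose that the first $\lceil J/\ell\rceil$ slots sample every arm, and that each later Slot $s+1$ samples the $\ell$ arms with the largest indexes
\[
U_k=\bar Z_k(T_k(s))+r(s,T_k(s)).
\]
Call such a later slot {\it misranked} if its arms can be listed as $k_1,\dots,k_\ell$, in nonincreasing order of index, with $(m_{k_1},\dots,m_{k_\ell})\ne(m_1,\dots,m_\ell)$. This is determined before the samples of the slot are seen. For $m_k<m_1$, put $\delta_k=\min\{m_j-m_k:j\le\ell,\ m_j>m_k\}$.

\begin{lemma}\label{l:sort}
Among the first $t$ slots, the expected number that are initial or misranked is at most
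\[
\sum_{k:\,m_k<m_1}\frac{8\ln t}{\delta_k^2}+\frac{3J}{2}.
\]
\end{lemma}
\begin{IEEEproof}
Let Slot $s+1\le t$ be misranked, with $s$ typical. Since $\sum_{j\le\ell}m_{k_j}\le\sum_{j\le\ell}m_j$, some position $j$ holds an arm $k=k_j$ with $m_k<m_j$. By typicality, arms $1,\dots,j$ all have index above $m_j$. Hence the $j$th largest index, which is $U_k$, is also above $m_j$. Using typicality again,
\begin{equation}\label{e:sort}
m_j<U_k<m_k+2r(s,T_k(s)).
\end{equation}
Thus $1\le T_k(s)<8\ln t/\delta_k^2$. Arm $k$ is sampled in this slot, so its counter increases, and it can play this role at most $8\ln t/\delta_k^2$ times. The initial slots add at most $J$. By Lemma \ref{l:typ}, the slots with $s$ not typical add at most $J/2$ in expectation.
\end{IEEEproof}

In Algorithms \ref{alg3} and \ref{alg5}, the channels or the list are chosen before the slot's readings are taken, and the slots are i.i.d. The observations therefore have the same distribution as if they were read in order from i.i.d.\ sequences drawn in advance, one per channel or list.

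For Theorem \ref{t:3}, take the channels as arms and their readings as samples, so that $J=N$, $\ell=M$, $m_k=p_k$ and $\delta_k=(P_d-P_f)\gamma_k$. The index in Algorithm \ref{alg3} is an increasing affine function of $U_k$, the same for all $k$, so Lemma \ref{l:sort} applies. By (\ref{e:fg}), both $p_k$ and $q_k$ are nondecreasing in $\theta_k$. The independent variables $q_kX_k$ are thus stochastically ordered by $\theta_k$, and the genie earns $\Delta$ by sensing Channels $1,\dots,M$ and preferring them in that order. In a later slot that is not misranked, Algorithm \ref{alg3} does the same, up to exchanging channels with equal $\theta_k$. Every other slot has conditional expected regret at most $\Delta$. This proves (\ref{e:t3}).

For Theorem \ref{t:4}, take the lists as arms and their rewards divided by $K$ as samples, so that $\ell=1$, $m_a=v_a/K$ and $\delta_a=(\Delta-v_a)/K$. Again only initial and misranked slots contribute, each at most $\Delta$, and Lemma \ref{l:sort} gives the bound. \hfill$\blacksquare$

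\section{Proof of Proposition \ref{p:linear}}\label{a:linear}

Call Channels $3,\dots,N$ {\it weak}. The probability that some weak channel is free in a given slot is below $0.01$. Let $\cB$ be the set of all channels except Channel 2, and let $\cA$ range over the other $M$ sets. Since $q_1=1$ and $p_1\le0.8$,
\[
V(\cB)\le p_1+0.01,\qquad \Delta\ge p_1+(1-p_1)(0.9)(0.7)\ge p_1+0.126.
\]
Therefore $R(t)\ge E[T_\cB(t)]/10$. It suffices to find $n_0$ and an event of positive probability on which $T_\cB(t)\ge t/2$ for all $t>n_0$.

{\it The event.} For each set, draw an independent table of i.i.d.\ rows, each row containing the states and readings of that set's channels. Use row $n$ the $n$th time the set is sensed. This does not change the distribution of the process.

Call a row of $\cB$ {\it exceptional} if Channel 1 is sensed busy, which has probability at most $0.3$. Call a row of $\cA$ exceptional if a weak channel is free or fewer than 81 channels are sensed free. The number sensed free has mean at least 200 and variance at most 250. By Chebyshev's inequality, a row of $\cA$ is exceptional with probability at most $0.01+250/120^2<0.03$. Let $\cE$ be the following event.
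\begin{itemize}
\item In the first $n_0$ rows of every table, all channels are sensed free. In these rows the weak channels are free in the table of $\cB$ and busy in all other tables.
\item For every $n$, at most $cn$ of the first $n$ rows of each table are exceptional, where $c=2/5$ for $\cB$ and $c=1/8$ for each $\cA$.
\end{itemize}
The first condition has positive probability, and it makes the first $n_0$ rows unexceptional. Let $F_m$ count the exceptional rows among the next $m$ rows of a table. By the strong law of large numbers, $\sup_m(F_m-cm)$ is finite almost surely. Its distribution does not depend on $n_0$, so for large $n_0$ it is at most $cn_0$ with positive probability. By independence, $\Prob(\cE)>0$ for all large $n_0$. Fix such an $n_0\ge NM$, large enough that
\begin{equation}\label{e:n0}
M(M+32\ln t)\le\frac t2\quad\text{and}\quad M\big(\sqrt{2t\ln t}+1\big)\le\frac t{20}\qquad\text{for all }t>n_0.
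\end{equation}

We show by induction that, on $\cE$, for all $t\ge NM$,
\begin{equation}\label{e:inv}
Y_\cB(t)\ge\frac{T_\cB(t)}2,\qquad Y_\cA(t)\le\frac{T_\cA(t)}4\quad\text{for all }\cA\ne\cB.
\end{equation}
Initialization takes exactly $M$ slots per set, and ends with $Y_\cB=M$ and $Y_\cA\le2$. So (\ref{e:inv}) holds at $t=NM$. Let $t>NM$, and suppose that it holds at times $NM,\dots,t-1$.

{\it The sets $\cA\ne\cB$.} Suppose that $\cA$ is sensed in a Slot $s+1\le t$ after initialization, and put $b=r(s,T_\cA(s))$. Comparing its outer index with that of $\cB$ and using (\ref{e:inv}) gives $b\ge1/4$, that is, $T_\cA(s)\le32\ln s$. Hence
\begin{equation}\label{e:rare}
T_\cA(t)\le M+32\ln t.
\end{equation}
If the row used in that slot is unexceptional, at least 81 channels are sensed free. One of them has $T_{\cA,j}(s)\le T_\cA(s)/81$, and so has inner index at least $9b$. The accessed Channel $k$ therefore satisfies
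\[
r(s,T_{\cA,k}(s))\ge9b-1\ge5b,\qquad\text{that is,}\qquad T_{\cA,k}(s)\le T_\cA(s)/25.
\]
Thus, up to Slot $t$, each channel is accessed in at most $T_\cA(t)/25+1$ unexceptional rows of $\cA$. In such rows only Channels 1 and 2 can yield reward. Since $T_\cA(t)\ge1000$,
\[
Y_\cA(t)\le\frac{T_\cA(t)}8+2\Big(\frac{T_\cA(t)}{25}+1\Big)\le\frac{T_\cA(t)}4.
\]

{\it The set $\cB$.} If $t\le n_0$, every visit to $\cB$ has yielded reward, and (\ref{e:inv}) holds. Let $t>n_0$. By (\ref{e:rare}) and (\ref{e:n0}), $T_\cB(t)\ge t/2$. Channel 1 is always free, so its inner index is at least 1, and it is sensed free in every unexceptional row of $\cB$. A Channel $k$ accessed in such a row, in a Slot $s+1\le t$ after initialization, must also have inner index at least 1. Its number of earlier failures in $\cB$ is then
\[
T_{\cB,k}(s)-Y_{\cB,k}(s)\le\sqrt{2T_{\cB,k}(s)\ln s}\le\sqrt{2t\ln t}.
\]
So, up to Slot $t$, each channel fails in at most $\sqrt{2t\ln t}+1$ unexceptional rows of $\cB$. By (\ref{e:n0}),
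\[
Y_\cB(t)\ge\frac35T_\cB(t)-M\big(\sqrt{2t\ln t}+1\big)\ge\frac35T_\cB(t)-\frac t{20}\ge\frac{T_\cB(t)}2.
\]
This completes the induction. It also shows that $T_\cB(t)\ge t/2$ on $\cE$ for every $t>n_0$, and hence $R(t)\ge\Prob(\cE)\,t/20$. \hfill$\blacksquare$

\end{document}
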